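# PAC-Bayesian prediction in sparse additive models with a Gibbs sampler that need not mix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities for sparse Gibbs posteriors concern exact draws, whereas implementations return the state of a Markov chain. We prove oracle inequalities for that state. The chain is the single-site Gibbs sampler on additive models, started from the empty model with a doubling inverse temperature. Under sub-Gaussian noise of known level and a sparse lower eigenvalue condition, with signal size and eigenvalue bound fixed, it attains the oracle rate after $O(\log n\,\log\log n)$ sweeps. No minimal signal strength is required. Under the same conditions, sampling the posterior in polynomial time is impossible unless NP = RP. For arbitrary designs we prove a slow rate after polynomially many steps, and show that the sampler cannot improve on it.

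## 1. Introduction

A sparse additive model describes a response by a sum of univariate functions, only a few of which are nonzero. Convex penalized methods estimate such sums at fast rates under conditions on the design; see Meier et al. (2009), Koltchinskii and Yuan (2010), Raskutti et al. (2012) and Tan and Zhang (2019). Exponential weighting is the main alternative (Leung and Barron, 2006; Alquier and Lounici, 2011; Rigollet and Tsybakov, 2011). Guedj and Alquier (2013) developed it for additive models. They proved oracle inequalities that adapt to sparsity and smoothness, and computed their estimator with a chain that adds, deletes or adjusts components.

Those inequalities do not cover the output of the chain. The usual remedy is to bound the mixing time. Yang et al. (2016) and Zhou et al. (2022) do so for linear models, assuming that the covariates split into strong ones and ones with negligible total effect. Such a split is unnatural for a smooth function, whose coefficients decay through the detection threshold. Other results use a good initial estimator (Atchadé, 2021), or a special sampler, strong isometry conditions and a signal drawn from the prior (Kumar et al., 2025).

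We show that mixing is both unavailable in general and unnecessary.

- Sampling the posterior is NP-hard, even for well-specified data and designs whose condition number is a fixed constant close to one (Theorem 2.1).
- Under a sparse lower eigenvalue condition, an annealed Gibbs sampler nevertheless satisfies the posterior's oracle inequality, up to a factor depending on that eigenvalue, after a nearly logarithmic number of sweeps (Theorem 3.1).
- For well-conditioned random designs and sufficiently sparse signals, it adapts to Sobolev smoothness without the factor $\log n$ of Guedj and Alquier (Theorem 3.2).
- We identify its worst-case risk after polynomially many steps on ill-conditioned designs, up to at most a logarithm (Theorems 3.3 and 3.4).

The main tool is a contraction inequality for the PAC-Bayesian free energy. It has an additive defect, so it does not imply mixing. The defect has the order of the oracle complexity, which is small enough for prediction.

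Several ingredients come from earlier work. Liu et al. (2024) study slowly mixing chains through the decrease of relative entropy, and the proof of Theorem 3.3 uses their random-time argument. Ascolani et al. (2024) prove entropy contraction of Gibbs samplers for log-concave targets. Our Lemma 4.4 is a variant of the inequalities behind greedy selection (Das and Kempe, 2011; Zhang, 2011), and the slow-rate calculation follows the greedy analysis in Barron et al. (2008). Passing warm starts between temperatures is standard in annealing (Lovász and Vempala, 2006).

Our posterior lives on the model space, with coefficients fitted by least squares. It uses the nested expansions of Guedj and Alquier, but not their $\ell^1$-ball prior or their particular transition kernel. Samplers of the type studied here go back at least to Smith and Kohn (1996).

Section 2 defines the posterior and states the hardness result. Section 3 presents the sampler and its oracle inequalities. Section 4 contains the proofs.

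## 2. PAC-Bayesian prediction

Let $n,p\ge2$. We observe
$$Y_i=\psi^\star(\mathbf x_i)+\xi_i,\qquad \mathbf x_i\in(-1,1)^p,\quad i=1,\dots,n.$$
The design is fixed except in Theorem 3.2. Functions are identified with their vectors of values, and $\langle f,g\rangle=n^{-1}\sum_i f_ig_i$, with norm $\|\cdot\|$. The function $\psi^\star$ need not be additive. The symbol $\mathcal D$ denotes a numerical constant that may change from line to line.

**(A1)** The $\xi_i$ are independent, and $\mathbb E e^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all real $t$, with $\sigma$ known.

Fix a dictionary $(\varphi_k)_{k\ge1}$. Let $V_{j,k}$ be the span of the empirically centered vectors $(\varphi_l(x_{ij}))_{i\le n}$, $l\le k$, and let $V_{j,0}=\{0\}$. A model is an element $\mathbf m$ of $\mathcal M=\{0,\dots,n\}^p$, with support $S(\mathbf m)=\{j:m_j>0\}$. Let $\Pi_{\mathbf m}$ be the orthogonal projection on $V_{\mathbf m}=\mathbb R\mathbf 1+\sum_jV_{j,m_j}$, and put
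$$\hat\psi_{\mathbf m}=\Pi_{\mathbf m}Y,\qquad L(\mathbf m)=\|Y-\hat\psi_{\mathbf m}\|^2,\qquad \operatorname{err}(\mathbf m)=\|\hat\psi_{\mathbf m}-\psi^\star\|^2.$$

Let $w$ be nondecreasing, with $w(0)=0$ and $w(k)\ge16(k+\log p)$ for $k\ge1$. Define
$$\operatorname{pen}(\mathbf m)=\sum_jw(m_j),\qquad \pi(\mathbf m)\propto e^{-\operatorname{pen}(\mathbf m)},\qquad \rho_\beta(\mathbf m)\propto\pi(\mathbf m)e^{-\beta L(\mathbf m)}.$$
The Gibbs posterior is $\rho_\delta$, with $\delta=n/(2\sigma^2)$. By the *standard choice* we mean
$$w(k)=16(k+\log p)\quad(k\ge1),\qquad \varphi_{2l-1}(t)=\sin(\pi lt),\qquad \varphi_{2l}(t)=\cos(\pi lt).$$

The oracle complexity is
$$F=\min_{\mathbf m}\big\{\delta\|\Pi_{\mathbf m}\psi^\star-\psi^\star\|^2+\operatorname{pen}(\mathbf m)\big\}.$$
Under (A1), an exact draw from $\rho_\delta$ satisfies
$$\operatorname{err}(\mathbf m)\le\mathcal D\,\frac{F+\log(2/\varepsilon)}{\delta}\tag{2.1}$$
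with probability at least $1-2\varepsilon$. This is a classical type of bound, recovered after Lemma 4.2.

Our design condition has parameters $\kappa\in(0,1]$ and $K\le\infty$.

**(A2)** Whenever $\operatorname{pen}(\mathbf m)\le K$ and $g_j\in V_{j,m_j}$,
$$\Big\|\sum_jg_j\Big\|^2\ge\kappa\sum_j\|g_j\|^2.$$

This condition does not make the posterior tractable.

**Theorem 2.1.** *Take the standard choice, $N(0,1)$ noise and $\sigma=1$, and fix $\kappa\in(0,1)$. Consider designs satisfying (A2) with $K=\infty$, and functions $\psi^\star=\sum_j\theta_j\varphi_1(x_j)$ with $\|\theta\|_1\le1$. Unless NP = RP, no randomized polynomial-time algorithm has the following property on all these instances: with probability at least $1/2$ over the noise, its output law is within total variation $1/2$ of $\rho_\delta$.*

Here an algorithm accesses real inputs through their binary digits.

## 3. MCMC implementation

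**Algorithm 1.** Choose integers $I\ge0$ and $T\ge1$. Start from $\mathbf m=\mathbf 0$. For $i=0,\dots,I$:

1. Set $\beta_i=2^{i-I}\delta$.
2. Draw a length uniformly from $\{pT,\dots,2pT-1\}$.
3. Repeat that many times: draw $j$ uniformly, and resample $m_j$ from its conditional law under $\rho_{\beta_i}$.

Return the last model $\hat{\mathbf m}$ and its fit $\hat\psi_{\hat{\mathbf m}}$.

One update requires at most $n+1$ nested least squares fits. A *sweep* consists of $p$ updates, so the algorithm uses at most $2T(I+1)$ sweeps. In Theorems 3.1–3.3 we assume
$$2^I\ge\delta\|\psi^\star\|^2.\tag{3.1}$$
A known constant bound on $\|\psi^\star\|/\sigma$ thus allows $I=O(\log n)$.

**Theorem 3.1.** *Let $\varepsilon\in(0,1)$ and $\Lambda=F+\log(6(I+1)/\varepsilon)$. Assume (A1), (3.1) and (A2), with*
$$K\ge\mathcal D(\kappa^{-2}\Lambda+I),\qquad T\ge80\,\kappa^{-2}\log\big(2(I+1)/\varepsilon\big).$$
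*Then, with probability at least $1-3\varepsilon$ over the noise and the sampler,*
$$\delta\operatorname{err}(\hat{\mathbf m})+\operatorname{pen}(\hat{\mathbf m})\le\mathcal D\,\kappa^{-3}\Lambda.$$
*The same holds for any deterministic stage lengths of at least $pT$.*

For fixed $\kappa$, the design condition involves only models whose size is comparable to the oracle's, up to an additive logarithm. The number of sweeps depends on neither $p$ nor the sparsity. The theorem applies to the instances of Theorem 2.1, so no general polynomial mixing bound could explain it unless NP = RP.

We next consider random designs and Sobolev ellipsoids.

**(A3)** The design points are i.i.d. with law $P$. There are $0<\lambda_-\le\lambda_+$ such that, for every finitely supported $\theta$,
$$\lambda_-\|\theta\|_2^2\le\operatorname{Var}_P\Big(\sum_{j,k}\theta_{jk}\varphi_k(X_j)\Big)\le\lambda_+\|\theta\|_2^2.$$

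For the trigonometric dictionary, this holds with uniform marginals and a Gaussian copula whose correlation matrix has spectrum bounded away from zero and infinity (Guo and Zhang, 2022). Suppose that
$$\psi^\star=\theta_0+\sum_{j\in S^\star}\sum_k\theta^\star_{jk}\varphi_k(x_j),\qquad \sum_kk^{2r_j}(\theta^\star_{jk})^2\le d_j,$$
where $r_j\ge1$, $d_j>0$ and $|\theta_0|+\sum_j\sqrt{d_j}\le C$. Put
$$\mathcal R=\sum_{j\in S^\star}d_j^{1/(2r_j+1)}n^{-2r_j/(2r_j+1)}+\frac{|S^\star|\log p}{n}.$$

**Theorem 3.2.** *Take the standard choice and $\psi^\star$ as above. Assume (A3), and (A1) conditionally on the design. Let $I=\lceil\log_2(1+4\delta C^2)\rceil$, and take $T$ as in Theorem 3.1 with $\kappa=\lambda_-/(3\lambda_+)$. There are $c,\mathcal D'>0$, depending only on $\sigma,C,\lambda_\pm$, such that if*
$$\big(n\mathcal R+\log(n/\varepsilon)\big)^2\log(np/\varepsilon)\le cn,\tag{3.2}$$
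*then, with probability at least $1-5\varepsilon$,*
$$\|\hat\psi_{\hat{\mathbf m}}-\psi^\star\|_{L^2(P)}^2\le\mathcal D'\Big\{\mathcal R+\frac{\log(6(I+1)/\varepsilon)}n\Big\}.$$

The algorithm uses none of $S^\star$, $r_j$, $d_j$. For components of common smoothness and radius, $\mathcal R$ has the form of the minimax rate of Raskutti et al. (2012), with $\log p$ in place of $\log(p/|S^\star|)$.

Longer runs give a bound for every design, and a better dependence on $\kappa$. For an additive vector $\psi$, define
$$A(\psi)=\inf\Big\{\sum_{j,k}\sqrt{w(k)}\,\|g_{jk}\|:\ \psi=a\mathbf 1+\sum_{j\le p}\sum_{k=1}^ng_{jk},\ g_{jk}\in V_{j,k}\Big\}.$$

**Theorem 3.3.** *Assume (A1), (3.1) and $T\ge2^I+n$.*

*(i) For every design,*
$$\mathbb E\operatorname{err}(\hat{\mathbf m})\le\inf_\psi\Big\{2\|\psi-\psi^\star\|^2+\frac{11A(\psi)}{\sqrt\delta}\Big\}+\frac{19}\delta.$$

*(ii) If the hypotheses of Theorem 3.1 hold with $\varepsilon=(2^I+n)^{-2}$, and $K\ge\mathcal D(\kappa^{-3}\Lambda+I)$, then*
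$$\mathbb E\operatorname{err}(\hat{\mathbf m})\le\mathcal D\,\frac{(I+1)(F+1)}{\kappa\,\delta}.$$

To illustrate (i), take the standard choice and the Sobolev class above, with all $r_j\ge r>1$. The indices $2^l\le k<2^{l+1}$ of component $j$ contribute at most $\sqrt{d_j}\,2^{l(1/2-r)}$ in supremum norm. Hence the truncation $\psi$ of $\psi^\star$ at index $n$ has $A(\psi)=O_r(C\sqrt{\log p})$ and $\|\psi-\psi^\star\|^2\le C^2/n$. For fixed $C,\sigma,r$, the risk is therefore $O(\sqrt{\log p/n})$ on every design.

**Theorem 3.4.** *Take the standard choice and assume (A1). Let $p$ exceed a numerical constant, let $s\in[2,p]$ be a power of two, and let $n$ be even. Suppose that*
$$s\sqrt{\log p/\delta}\le\kappa\le1/4,\qquad n\ge2s^2/\kappa.$$
*There are a design satisfying (A2) with $K=\infty$, and a function $\psi^\star=\sum_{j\le s}\theta_j\varphi_1(x_j)$ with $\|\theta\|_1\le1$, with the following property. For any $I,T$, with probability at least $4/5$, every model visited in the first $p^s$ updates has*
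$$\operatorname{err}(\mathbf m)\ge\frac{s\log p}{4\kappa\delta}.$$

Here $F\le16s(1+\log p)$. So, for runs of at most $p^s$ updates, Theorem 3.3(ii) is sharp up to the factor $I+1$. Taking $\kappa=s\sqrt{\log p/\delta}$ shows that Theorem 3.3(i) is sharp up to a constant. In particular, the sampler does not inherit the design-free bound (2.1) in polynomial time. Zhang et al. (2017) prove a related slow-rate lower bound for separable penalized estimators.

## 4. Proofs

Write $\nu(f)=\sum_{\mathbf m}\nu(\mathbf m)f(\mathbf m)$ and $\mathcal K(\nu)=\mathrm{KL}(\nu\|\pi)$. Inequalities between measures are pointwise. The product form of the penalty gives
$$\sum_{\mathbf m}e^{-\operatorname{pen}(\mathbf m)/4}\le2,\qquad \tfrac12e^{-\operatorname{pen}}\le\pi\le e^{-\operatorname{pen}}.\tag{4.1}$$
The variational inequality $\nu(f)\le\mathcal K(\nu)+\log\pi(e^f)$, applied to $f=\frac34\operatorname{pen}$, yields
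$$\tfrac14\nu(\operatorname{pen})\le\tfrac13\mathcal K(\nu)+\tfrac14.\tag{4.2}$$
Define the excess empirical risk, the unnormalized posterior and the free energy by
$$\mathcal E(\mathbf m)=L(\mathbf m)-\|\xi\|^2,\qquad \mu_\beta=\pi e^{-\beta\mathcal E},\qquad \mathcal F_\beta(\nu)=\beta\nu(\mathcal E)+\mathcal K(\nu)=\nu\Big(\log\frac\nu{\mu_\beta}\Big).$$
Throughout, $\mathbf m'$ is a model attaining $F$.

**Lemma 4.1.** *Under (A1) there is a random variable $U\ge0$ with $\mathbb Ee^{U/4}\le6$ such that, for all $\mathbf m$,*
$$2\delta\|\Pi_{\mathbf m}\xi\|^2\le\tfrac14\operatorname{pen}(\mathbf m)+U,\tag{4.3}$$
$$\delta\mathcal E(\mathbf m)\ge\tfrac\delta2\operatorname{err}(\mathbf m)-\tfrac14\operatorname{pen}(\mathbf m)-U,\tag{4.4}$$
$$\delta\mathcal E(\mathbf m)\le\tfrac{3\delta}2\|\Pi_{\mathbf m}\psi^\star-\psi^\star\|^2+\tfrac14\operatorname{pen}(\mathbf m)+U.\tag{4.5}$$

*Proof.* Let $\Pi$ be a projection of rank $d$ and $g$ a standard Gaussian vector. By (A1),
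$$\mathbb Ee^{\delta\|\Pi\xi\|^2/2}=\mathbb Ee^{g^\top\Pi\xi/(\sqrt2\sigma)}\le\mathbb Ee^{g^\top\Pi g/4}=2^{d/2}.$$
Let $\Pi^+_{\mathbf m}$ project on $V_{\mathbf m}+\mathbb R\psi^\star$, a space of dimension at most $2+\sum_jm_j$. Set
$$e^{U/4}=\sum_{\mathbf m}\exp\big(\tfrac\delta2\|\Pi^+_{\mathbf m}\xi\|^2-\tfrac1{16}\operatorname{pen}(\mathbf m)\big).$$
This sum is at least one, and its mean is at most $2\exp\big(\sum_{k\ge1}(\sqrt2/e)^k\big)\le6$. Inequality (4.3) follows, even for $\Pi^+_{\mathbf m}$. For $\psi\in V_{\mathbf m}$,
$$\big|\|Y-\psi\|^2-\|\xi\|^2-\|\psi-\psi^\star\|^2\big|\le\tfrac12\|\psi-\psi^\star\|^2+2\|\Pi^+_{\mathbf m}\xi\|^2.$$
Take $\psi=\hat\psi_{\mathbf m}$ for (4.4), and $\psi=\Pi_{\mathbf m}\psi^\star$ for (4.5). ∎

**Lemma 4.2.** *Let $0<\beta\le\delta$, and let $\lambda\le e^B\mu_\beta$ be a measure. Then*
$$\lambda\big\{\beta\operatorname{err}+\operatorname{pen}>2(B+U+\log(2/\varepsilon))\big\}\le\varepsilon.$$

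*Proof.* By (4.4),
$$\mu_\beta\le\exp\big(U-\tfrac\beta2\operatorname{err}-\tfrac34\operatorname{pen}\big).\tag{4.6}$$
Sum over the event and use (4.1). ∎

By (4.5), $\mu_\delta$ has mass at least $\mu_\delta(\mathbf m')\ge e^{-3F/2-U-1}$. Lemma 4.2 therefore gives (2.1).

We now examine one update. Let $Q_j$ resample coordinate $j$ under $\rho_\beta$, and let $Q=p^{-1}\sum_jQ_j$. Since $\mu_\beta Q=\mu_\beta$, any bound $\lambda\le e^B\mu_\beta$ is preserved by $Q$. Put
$$D_j(\nu)=\mathcal F_\beta(\nu)-\mathcal F_\beta(\nu Q_j)\ge0.$$
Convexity of $\mathcal F_\beta$ gives
$$\mathcal F_\beta(\nu Q)\le\mathcal F_\beta(\nu)-\frac1p\sum_jD_j(\nu).\tag{4.7}$$
Let $G_{jk}(\mathbf m)\ge0$ be the decrease in $L$ when $m_j$ is replaced by $\max(m_j,k)$. Let $H_{jk}(\mathbf m)\ge0$ be the increase in $L$ when it is replaced by $\min(m_j,k)$. Write $\pi_1$ for the common marginal of $\pi$, and $c(k)=-\log\pi_1(k)$.

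**Lemma 4.3.** *For every probability $\nu$ and all $j,k$,*
$$D_j(\nu)\ge\beta\nu(G_{jk})-c(k).\tag{4.8}$$
*Moreover,*
$$\sum_jD_j(\nu)\ge\mathcal K(\nu)-\beta\sum_j\nu(H_{jm'_j})-\sum_jc(m'_j).\tag{4.9}$$

*Proof.* Condition on the coordinates other than $j$, and let $u$ be the conditional law of $m_j$ under $\nu$. The update $Q_j$ replaces $u$ by the minimizer of $\beta u(L)+\mathrm{KL}(u\|\pi_1)$. By the chain rule, $D_j$ is therefore at least the average decrease of this functional achieved by any competitor $u'$.

First let $u'$ and $\pi_1'$ be the images of $u$ and $\pi_1$ under $l\mapsto\max(l,k)$. Since $\pi_1'/\pi_1\le1/\pi_1(k)$, data processing gives
$$\mathrm{KL}(u'\|\pi_1)\le\mathrm{KL}(u'\|\pi_1')+c(k)\le\mathrm{KL}(u\|\pi_1)+c(k).$$
This proves (4.8).

Next let $u'$ be the image of $u$ under $l\mapsto\min(l,m'_j)$. Since $\pi_1$ is nonincreasing, $\mathrm{KL}(u'\|\pi_1)\le c(m_j')$. Hence
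$$D_j(\nu)\ge\mathbb E_\nu\mathrm{KL}(u\|\pi_1)-c(m'_j)-\beta\nu(H_{jm'_j}).$$
Sum over $j$. By subadditivity of entropy for the product measure $\pi$ (Boucheron et al., 2013, Chapter 4), the conditional divergences sum to at least $\mathcal K(\nu)$. ∎

**Lemma 4.4.** *Assume (A2), and let $\gamma=\kappa^2/4$. If $\operatorname{pen}(\mathbf m)$ and $\operatorname{pen}(\mathbf m')$ are at most $K/2$, then*
$$\sum_jG_{jm'_j}(\mathbf m)-\gamma\sum_jH_{jm'_j}(\mathbf m)\ge\frac\kappa2\big(L(\mathbf m)-L(\mathbf m')\big).\tag{4.10}$$

*Proof.* The two fits have the same mean. Decompose each into its additive components, and write their difference as $\Delta=\hat\psi_{\mathbf m'}-\hat\psi_{\mathbf m}=\sum_j\Delta_j$. Put $r=Y-\hat\psi_{\mathbf m}$ and $q=\sum_j\|\Delta_j\|^2$. By (A2), $\|\Delta\|^2\ge\kappa q$.

The vector $\hat\psi_{\mathbf m}+\frac\kappa2\Delta_j$ belongs to the model raised at $j$. Therefore
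$$\begin{aligned}\sum_jG_{jm'_j}(\mathbf m)&\ge\kappa\langle r,\Delta\rangle-\gamma q\\&=\tfrac\kappa2\big(L(\mathbf m)-L(\mathbf m')+\|\Delta\|^2\big)-\gamma q\\&\ge\tfrac\kappa2\big(L(\mathbf m)-L(\mathbf m')\big)+\gamma q.\end{aligned}$$
If $m_j\le m'_j$, then $H_{jm'_j}=0$. Otherwise $\Delta_j\in V_{\mathbf m}$ is orthogonal to $r$, and $\hat\psi_{\mathbf m}+\Delta_j$ belongs to the lowered model. In both cases $H_{jm'_j}\le\|\Delta_j\|^2$. ∎

The next lemma is the contraction inequality announced in the introduction.

**Lemma 4.5.** *Assume (A2), (3.1) and $U\le4\log(6/\varepsilon)$. Let $0<\beta\le\kappa\delta/2$, $W\ge0$ and $K\ge8(W+4\Lambda+I+5)$. Set $B_0=48\Lambda/\kappa^2$. There is $a\in[\kappa^2/10,1]$, depending only on $\kappa$, such that every probability $\nu\le e^W\mu_\beta$ satisfies*
$$\mathcal F_\beta(\nu Q)-B_0\le(1-a/p)\big(\mathcal F_\beta(\nu)-B_0\big).$$

*Proof.* We have $U\le4\Lambda$ and $\sum_jc(m'_j)\le F+1\le\Lambda$. By (4.5), also $\beta\mathcal E(\mathbf m')\le4\Lambda$.

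We first bound the failure of (4.10) on large models. Suppose $x=\operatorname{pen}(\mathbf m)>K/2$. By (3.1) and (4.3), both $\delta\|\Pi_{\mathbf m}Y\|^2$ and $\delta\|\Pi_{\mathbf m'}Y\|^2$ are at most
$$2^{I+1}+x/4+U\le2^{I+2}x.$$
Each $H_{jm'_j}(\mathbf m)$ is at most $\|\Pi_{\mathbf m}Y\|^2$, and at most $x/16$ of them are nonzero. Also $L(\mathbf m)-L(\mathbf m')\le\|\Pi_{\mathbf m'}Y\|^2$. Thus (4.10), multiplied by $\beta$, fails by at most $2^{I+2}x^2$. By (4.1), (4.6) and $x^2e^{-x/4}\le9$, the $\nu$-mean of this failure is at most
$$72\cdot2^Ie^{W+4\Lambda-K/8}\le1.$$

Sum (4.8) over $j$ with $k=m'_j$, add $\gamma$ times (4.9), and apply Lemma 4.4. This gives
$$(1+\gamma)\sum_jD_j(\nu)\ge\tfrac\kappa2\beta\nu(\mathcal E)+\gamma\mathcal K(\nu)-\tfrac{13}4\Lambda-1.$$
By (4.2), (4.4) and $\beta\le\kappa\delta/2$,
$$\beta\nu(\mathcal E)\ge-\tfrac\kappa2\big(\tfrac13\mathcal K(\nu)+5\Lambda\big).$$
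Consequently,
$$\begin{aligned}\tfrac\kappa2\beta\nu(\mathcal E)+\gamma\mathcal K(\nu)&=\tfrac\gamma2\mathcal F_\beta(\nu)+\tfrac{\kappa-\gamma}2\beta\nu(\mathcal E)+\tfrac\gamma2\mathcal K(\nu)\\&\ge\tfrac\gamma2\mathcal F_\beta(\nu)-\tfrac54\Lambda.\end{aligned}$$
It follows that $\sum_jD_j(\nu)\ge a(\mathcal F_\beta(\nu)-B_0)$, with $a=\gamma/(2+2\gamma)$. Conclude by (4.7). ∎

**Proof of Theorem 3.1.** Condition on the stage lengths, and on data for which $U\le4\log(6/\varepsilon)$. The latter event has probability at least $1-\varepsilon$. Put
$$v=\log(2(I+1)/\varepsilon)\le\Lambda,\qquad B=5B_0,\qquad W=11B_0.$$
The hypothesis on $K$ allows Lemma 4.5 with this $W$. We follow a sub-probability dominated by the law of the chain, discarding mass at most $2e^{-v}$ per stage.

*Initialization.* By (3.1) and (4.5), $\beta_0\mathcal E(\mathbf 0)\le3/2+U$. So the initial point mass is at most $e^B\mu_{\beta_0}$.

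*Doubling $\beta$.* Suppose $\lambda\le e^b\mu_\beta$. The set $\{\beta\mathcal E>b+v\}$ has $\lambda$-mass at most $e^{-v}$. After discarding it,
$$\lambda\le e^{2b+v}\mu_{2\beta}.\tag{4.11}$$

*A stage with $\beta\le\kappa\delta/2$.* We claim that such a stage turns the bound $\lambda\le e^{2B+v}\mu_\beta$ into the bound $e^B\mu_\beta$, at a cost of mass at most $e^{-v}$.

Let $|\lambda|$ denote the mass. If $|\lambda|\le e^{-v}$, discard $\lambda$. Otherwise $\nu=\lambda/|\lambda|$ and all its iterates are at most $e^W\mu_\beta$. In particular $\mathcal F_\beta(\nu)\le11B_0$. After $t_0=\lceil25p/\kappa^2\rceil$ updates, Lemma 4.5 gives $\mathcal F_\beta(\nu')\le2B_0$, where $\nu'=\nu Q^{t_0}$.

By (4.6), the measure $\tilde\mu=\mu_\beta/(2e^U)$ has mass at most one. Hence the negative part of $\log(\nu'/\tilde\mu)$ has $\nu'$-mean at most one, and
$$\nu'\big(\log_+(\nu'/\tilde\mu)\big)\le2B_0+U+\log2+1\le2B_0+5\Lambda.$$
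By Markov's inequality, at least half of the mass of $\nu'$ lies where $\nu'\le e^{4B_0+10\Lambda}\mu_\beta$. Thus $\lambda Q^{t_0}=\lambda_1+\lambda_2$, with
$$\lambda_1\le|\lambda|\,e^{4B_0+10\Lambda}\mu_\beta,\qquad|\lambda_2|\le|\lambda|/2,\qquad\lambda_2\le e^{2B+v}\mu_\beta.$$
The bound on $\lambda_1$ persists until the end of the stage. Repeat the argument with $\lambda_2$. After $\lceil v/\log2\rceil$ rounds, the remaining mass is at most $e^{-v}$. The retained parts sum to at most $2e^{4B_0+10\Lambda}\mu_\beta\le e^B\mu_\beta$. These rounds use at most $80pv/\kappa^2\le pT$ updates, which proves the claim.

*The remaining stages.* At most $\lceil\log_2(2/\kappa)\rceil$ stages have $\beta>\kappa\delta/2$. For these we use only (4.11) and invariance. The exponent then stays below
$$\frac4\kappa(B+v)\le1000\,\kappa^{-3}\Lambda.$$

So, at the end of every stage $i$, the law of the chain is the sum of a measure bounded by $\exp(1000\kappa^{-3}\Lambda)\mu_{\beta_i}$ and a measure of mass at most $2(I+1)e^{-v}=\varepsilon$. By Lemma 4.2, at the end of each given stage,
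$$\mathbb P\big(\beta_i\operatorname{err}+\operatorname{pen}>\mathcal D\kappa^{-3}\Lambda\big)\le3\varepsilon,\tag{4.12}$$
where the probability now includes the noise. Take $i=I$. ∎

**Proof of Theorem 3.2.** By Cauchy–Schwarz, $\|\psi^\star\|_\infty\le2C$, so (3.1) holds. Truncate component $j$ at $k_j=\lceil(nd_j)^{1/(2r_j+1)}\rceil$. By (3.2), $k_j\le n$ when $c$ is small. The resulting model has penalty at most $40n\mathcal R$.

Let $\psi'$ be this truncation, with its constant chosen so that $f=\psi^\star-\psi'$ has $P$-mean zero. Then $\|f\|_\infty\le4C$, and (A3) gives
$$\|f\|^2_{L^2(P)}\le\lambda_+\sum_jd_jk_j^{-2r_j}\le\lambda_+\mathcal R.$$
By Bernstein's inequality, $\|f\|^2\le2\lambda_+\mathcal R+\mathcal D'\log(1/\varepsilon)/n$ with probability at least $1-\varepsilon$. On this event,
$$\Lambda\le\mathcal D'\big(n\mathcal R+\log(6(I+1)/\varepsilon)\big).$$

Set $\zeta=\sqrt{2\log(4n^2p^2/\varepsilon)/n}$. By Hoeffding's inequality, with probability at least $1-\varepsilon$, the empirical means of all $\varphi_k(X_j)$ with $k\le n$, and of their pairwise products, are within $\zeta$ of their expectations. Empirical covariances are then accurate to $3\zeta$.

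Take $M=\mathcal D'(n\mathcal R+\log(n/\varepsilon))$ with a sufficiently large constant. For small $c$, (3.2) gives $3\zeta M\le\lambda_-/2$. Hence, for every $\theta$ with at most $M$ nonzero entries, the empirical variance of $\sum\theta_{jk}\varphi_k(X_j)$ lies between $\frac12\lambda_-\|\theta\|_2^2$ and $\frac32\lambda_+\|\theta\|_2^2$. This proves (A2) with $K=M$ and the stated $\kappa$.

Apply Theorem 3.1 conditionally on the design. It bounds $\operatorname{err}(\hat{\mathbf m})$. It also shows that the fitted coefficients are unique, and that $\Delta=\hat\psi_{\hat{\mathbf m}}-\psi'$ has at most $M$ nonzero dictionary coefficients $\theta$. If $\bar\Delta$ is its empirical mean, then
$$\|\Delta\|^2\ge\bar\Delta^2+\tfrac12\lambda_-\|\theta\|_2^2,\qquad \|\Delta\|^2_{L^2(P)}\le2\bar\Delta^2+(\lambda_++2\zeta^2M)\|\theta\|_2^2.$$
Thus $\|\Delta\|^2_{L^2(P)}\le\mathcal D'\|\Delta\|^2$. The triangle inequality and the two bounds on $f$ finish the proof. ∎

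**Proof of Theorem 3.3.** At every time, the conditional law $\nu$ of the chain given the data satisfies
$$\nu(\mathbf m)\le2\pi(\mathbf m)e^{\beta(L(\mathbf 0)-L(\mathbf m))},\tag{4.13}$$
where $\beta$ is the current inverse temperature. Indeed, this holds initially, and the right side is invariant under $Q$ and nondecreasing in $\beta$. It follows that $\mathrm{KL}(\nu\|\rho_\beta)\le\log2+\delta\|Y\|^2$.

This quantity bounds the total decrease of $\mathcal F_\beta$ during a stage, and its mean is at most $2^I+n\le T$. Average (4.7) over the $pT$ possible stage lengths and over the noise. The resulting average of $\sum_jD_j$ is at most one.

Let $\mathbf m_i$ be the state at the end of stage $i$. By (4.8), for $k\ge1$,
$$\beta_i\mathbb EG_{jk}(\mathbf m_i)\le w(k)+2\le\tfrac98w(k),\qquad \beta_i\sum_j\mathbb EG_{jm'_j}(\mathbf m_i)\le F+2.\tag{4.14}$$

The free energy does not increase within a stage. Doubling $\beta_i$ changes it by $\beta_i$ times the conditional mean of $\mathcal E(\mathbf m_i)$. Its initial expectation is at most $\log2+\beta_0\|\psi^\star\|^2\le2$. By (4.2) and (4.4), its final expectation is at least $\frac\delta2\mathbb E\operatorname{err}(\hat{\mathbf m})-\mathbb EU-\frac14$. Since $\mathbb EU\le4\log6$,
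$$\delta\,\mathbb E\operatorname{err}(\hat{\mathbf m})\le19+2\sum_{i<I}\beta_i\,\mathbb E\mathcal E(\mathbf m_i).\tag{4.15}$$

(i) Write $\psi=a\mathbf 1+\sum g_{jk}$. The residual $r=Y-\hat\psi_{\mathbf m}$ is orthogonal to $\mathbf 1$ and $\hat\psi_{\mathbf m}$, so
$$L(\mathbf m)-\|Y-\psi\|^2\le2\langle r,\psi\rangle\le2\sum_{j,k}\|g_{jk}\|\sqrt{G_{jk}(\mathbf m)}.$$
By Jensen's inequality and (4.14),
$$\mathbb E\mathcal E(\mathbf m_i)\le\|\psi-\psi^\star\|^2+2.2\,A(\psi)/\sqrt{\beta_i}.$$
Insert this in (4.15), using $\sum_{i<I}\beta_i\le\delta$ and $\sum_{i<I}\sqrt{\beta_i}\le2.5\sqrt\delta$.

(ii) By (4.12), $\operatorname{pen}(\mathbf m_i)>K/2$ has probability at most $3\varepsilon$. On that event use $L(\mathbf m_i)-L(\mathbf m')\le\|Y\|^2$, and elsewhere use Lemma 4.4. With (4.14), this gives
$$\mathbb E\mathcal E(\mathbf m_i)\le\frac F\delta+\frac{2(F+2)}{\kappa\beta_i}+\sqrt{3\varepsilon\,\mathbb E\|Y\|^4}.$$
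By (A1) and (3.1), $\delta\sqrt{\mathbb E\|Y\|^4}\le\mathcal D(2^I+n)$. The last term is therefore at most $\mathcal D/\delta$. Conclude by (4.15). ∎

In the two remaining proofs, each nonconstant covariate equals $a_j/2$ for a balanced sign vector $a_j$. Then $\varphi_1(x_j)=a_j$, and $V_{j,k}=\mathbb Ra_j$ for every $k\ge1$.

**Proof of Theorem 3.4.** Take an $s\times s$ Hadamard matrix whose first row is all ones. Set
$$n_1=\Big\lfloor\frac{n(1-\kappa/s)}{2(s-1)}\Big\rfloor,\qquad n_0=\frac n2-(s-1)n_1,\qquad\eta=\frac{2n_0}n\in\Big[\frac\kappa s,\frac{2\kappa}s\Big].$$
Repeat its first row $n_0$ times and each other row $n_1$ times, then append the negatives of all these rows. Let $a_1,\dots,a_s$ be the columns, and let the other covariates be zero. The Gram matrix is
$$(1-\eta)\frac{s\,\mathrm{Id}-\mathbf 1\mathbf 1^\top}{s-1}+\eta\mathbf 1\mathbf 1^\top.$$
Its eigenvalues are at least $\kappa$, so (A2) holds.

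Let $\eta_0=\sqrt{\log p/\delta}\le\eta$ and $\psi^\star=\frac{\eta_0}{s\eta}\sum_ja_j$. Then $\|\psi^\star\|^2=\eta_0^2/\eta$ and $\langle a_j,\psi^\star\rangle=\eta_0$. For any $k$ columns with $1\le k\le s/2$, the all-ones vector is an eigenvector of their Gram matrix, with eigenvalue at least $1/2$. Therefore
$$\|\Pi_{\mathbf m}\psi^\star\|^2\le2|S(\mathbf m)|\eta_0^2\qquad\text{when }|S(\mathbf m)|\le s/2.$$
For these models, (4.3) gives $\delta\|\Pi_{\mathbf m}Y\|^2\le\frac12\operatorname{pen}(\mathbf m)+U$. By (4.13) and (4.1), at each time,
$$\nu\{|S(\mathbf m)|=s/2\}\le2e^U\sum_{|S(\mathbf m)|=s/2}e^{-\operatorname{pen}(\mathbf m)/2}\le4e^Up^{-2s}.$$
With probability at least $9/10$, $e^U\le60^4$. The support size changes by at most one per update. For large $p$, a union bound thus shows that it stays below $s/2$ for $p^s$ updates, with overall probability at least $4/5$. Every model visited then has
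$$\operatorname{err}(\mathbf m)\ge\frac{\eta_0^2}\eta-s\eta_0^2\ge\frac{\eta_0^2}{2\eta}\ge\frac{s\log p}{4\kappa\delta}.\qquad∎$$

**Proof of Theorem 2.1.** We use the following consequence of Alimonti and Kann (2000) and the PCP theorem. For some $\gamma_0>0$, given a cubic graph on $p$ vertices and an integer $k$, it is NP-hard to distinguish independence number at least $k$ from independence number at most $k-\gamma_0p$.

Fix an integer $R\ge30$ such that $\alpha=1/R$ satisfies $1-3\alpha\ge\kappa$ and $21\alpha<\gamma_0$. Given the graph, with adjacency matrix $\mathsf A$, greedily split its edges into five matchings.

Take $p$ distinct nonconstant columns of a Sylvester–Hadamard matrix of order at most $2p$, and stack $R$ copies of this array. In copy $l\le5$, for each edge $\{j,j'\}$ of matching $l$ with $j<j'$, replace column $j'$ by column $j$. The resulting columns $a_j$ are balanced and have Gram matrix $\mathrm{Id}+\alpha\mathsf A$. So (A2) holds. Replicate all rows equally until $n$ is of order $p^3$.

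Let $\omega=-\log\sum_{l=1}^ne^{-w(l)}$, which has order $\log p$. Put
$$b^2=\frac\omega{(1-\alpha)\delta},\qquad\psi^\star=\frac b{1+3\alpha}\sum_ja_j.$$
Then $\langle a_j,\psi^\star\rangle=b$, and $\|\theta\|_1\le pb\le1$ for large $p$. Generate $Y=\psi^\star+\xi$. Polynomially many digits can be simulated with exponentially small error in law.

Let $\Pi_S$ project on the span of $(a_j)_{j\in S}$. The posterior mass of the support $S$ is proportional to $e^{J(S)}$, where
$$J(S)=\delta\|\Pi_SY\|^2-\omega|S|.$$
Let $e(S)$ be the number of edges inside $S$. The Neumann series gives
$$\|\Pi_S\psi^\star\|^2=b^2\,\mathbf 1^\top(\mathrm{Id}+\alpha\mathsf A_S)^{-1}\mathbf 1=b^2\big(|S|-2\alpha e(S)+z_S\big),\qquad|z_S|\le10\alpha^2p.$$
With probability tending to one, $\delta\|\Pi_{\{1,\dots,p\}}\xi\|^2\le p$. On this event the noise changes every $J(S)$ by $O(p\sqrt{\log p})$. Hence, uniformly in $S$,
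$$J(S)=\alpha\delta b^2\big(|S|-2e(S)+z'_S\big),\qquad|z'_S|\le10\alpha p+o(p).$$

The supports with $J(S)<\max J-p$ have posterior mass at most $(2/e)^p$. Let $k^\star$ be the independence number. Every other support satisfies
$$|S|-2e(S)\ge k^\star-20\alpha p-o(p).$$
Deleting one endpoint of each edge inside such a support leaves an independent set larger than $k^\star-\gamma_0p$.

The supposed sampler would therefore find such a set with probability at least $1/4-o(1)$. Accept exactly when the set found has more than $k-\gamma_0p$ vertices. This test has one-sided error, so NP = RP. ∎

## References

- Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237.
- Alquier, P. and Lounici, K. (2011). PAC-Bayesian bounds for sparse regression estimation with exponential weights. *Electron. J. Stat.* 5.
- Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. Preprint.
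- Atchadé, Y. (2021). Approximate spectral gaps for Markov chain mixing times in high dimensions. *SIAM J. Math. Data Sci.* 3.
- Barron, A., Cohen, A., Dahmen, W. and DeVore, R. (2008). Approximation and learning by greedy algorithms. *Ann. Statist.* 36.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
- Das, A. and Kempe, D. (2011). Submodular meets spectral. *ICML.*
- Guedj, B. and Alquier, P. (2013). PAC-Bayesian estimation and prediction in sparse additive models. *Electron. J. Stat.* 7, 264–291.
- Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Process. Appl.* 150.
- Koltchinskii, V. and Yuan, M. (2010). Sparsity in multiple kernel learning. *Ann. Statist.* 38.
- Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. *COLT.*
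- Leung, G. and Barron, A. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52.
- Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.
- Lovász, L. and Vempala, S. (2006). Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. *J. Comput. System Sci.* 72.
- Meier, L., van de Geer, S. and Bühlmann, P. (2009). High-dimensional additive modeling. *Ann. Statist.* 37.
- Raskutti, G., Wainwright, M. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* 13.
- Rigollet, P. and Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* 39.
- Smith, M. and Kohn, R. (1996). Nonparametric regression using Bayesian variable selection. *J. Econometrics* 75.
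- Tan, Z. and Zhang, C.-H. (2019). Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.* 47.
- Yang, Y., Wainwright, M. and Jordan, M. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44.
- Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory* 57.
- Zhang, Y., Wainwright, M. and Jordan, M. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* 11.
- Zhou, Q., Yang, J., Vats, D., Roberts, G. and Rosenthal, J. (2022). Dimension-free mixing for high-dimensional Bayesian variable selection. *J. R. Stat. Soc. B* 84.
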